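# Learning Anonymous Allocation Rules via Stability: The Value of Each Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online resource allocation, $n$ agents with independent, non-identical request distributions compete for $m$ limited resources. With budgets proportional to $n$, one sample per agent is known to suffice for regret $\tilde O(\sqrt n)$. Many systems, however, must use an *anonymous* rule, which is fixed in advance and treats all agents alike. We determine the sample complexity of such rules. With $c$ samples per agent and sufficiently many resources (polynomially many suffice), their minimax regret is $n^{\frac12+\frac1{2\cdot3^c}}$ up to logarithmic factors, for every fixed $c$. For one sample it is $\Theta(n^{2/3}\log^{1/3}m)$, and anonymous item prices attain it. Recovering regret $\tilde O(\sqrt n)$ takes $(1+o(1))\log_3\log n$ samples per agent. The algorithm uses each new sample to make its rule more stable. The lower bound holds for every learner.

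## 1 Introduction

Online resource allocation is a basic model for advertising, routing and revenue management. Requests arrive one at a time, and each can be served in several ways that yield value and consume resources. The aim is to collect nearly the value of the best allocation in hindsight. The request distributions differ between agents and must be learned from a few past observations of each agent.

Ghuge, Singla and Wang [13] showed that one sample per agent gives a $(1-\epsilon)$-approximation when budgets are large. Faw, Singla and Wang [10] reduced the required budget to the nearly optimal $O(\epsilon^{-2}\log(m/\epsilon))$. In their model, a decision may depend on who is asking and on what has happened so far. This is often unacceptable: identities may be unavailable, personalized prices may be forbidden, and distributed servers may share no state. One then wants a single rule, such as a fixed distribution over price vectors, that is applied to every request [7, 18, 19].

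For identical agents this restriction is harmless, since online-to-batch conversion yields such a rule. For heterogeneous agents, a request can resemble its own agent's training sample much more than it resembles the other samples. A rule that knows the identity can leave that sample out, but an anonymous rule cannot. We determine the cost of this effect for every number of samples.

### 1.1 Related work

**Allocation from samples.** Learning one price vector by uniform convergence requires budgets polynomial in $m$ [2, 7]. For i.i.d. and random-order arrivals, online learning reduces the dependence to $\log m$ [1, 15]. Reductions from single-sample models to random-order models appear in [4, 14]. The first stage of our algorithm combines these two ideas.

For non-identical agents and one resource, Balseiro et al. [5] obtain regret $\tilde O(\sqrt n)$ with a static price and one sample. Feng, Jiang and Wang [11] treat several resources in a model with finitely many types. The general model is studied in [10, 13], and Teng and Wang [18] study the learning of anonymous prices in it. To our knowledge, earlier work neither determines the optimal regret of anonymous rules nor separates it polynomially from $\sqrt n$. Table 1 compares the guarantees.

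**Stability and heterogeneous data.** Comparing a training sample with a fresh draw from the same source is the on-average stability argument of [16]. Sun, Niu and Wei [17] formulate it for non-identical clients. We use a leave-one-out, high-probability variant, together with the fact that averaging over subsamples gives stability [9].

Our lower bound starts from the principle behind fingerprinting arguments: an accurate output must be correlated with its input [6, 8]. It also uses the fact that $c$ draws from a source reveal only moments of order at most $c$. The case $c=1$ of this obstruction appears in distribution testing [12].

*Table 1: Regret for values in $[0,1]$, budgets $\Theta(n)$ and at most polynomially many resources.*

| Reference | Rule | Resources | Samples per agent | Regret |
|---|---|---|---|---|
| [5] | static price | one | 1 | $\tilde O(\sqrt n)$ |
| [13] | dynamic prices | many | 1 | $n^{1-\Omega(1)}$ |
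| [10] | unrestricted | many | 1 | $\tilde O(\sqrt n)$ |
| Ours | anonymous prices | many | 1 | $\tilde\Theta(n^{2/3})$ |
| Ours | anonymous | many | $c$ | $\tilde\Theta(n^{1/2+3^{-c}/2})$ |

### 1.2 Our contributions

(1) We reduce the regret of an anonymous rule to the risk of a nearby identity-dependent rule (Section 3). (2) We give a learner that uses each new sample to bring the two rules closer (Sections 4 and 5.1). (3) We prove a lower bound that matches up to a constant for $c=1$, and up to a factor $O(\log n)$ for every other fixed $c$ (Section 5.2). (4) We deduce the number of samples needed for regret $\tilde O(\sqrt n)$, including its leading constant (Corollary 2).

**Notations.** We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. Logarithms are natural unless a base is shown, and $\operatorname{avg}$ is a uniform average. Throughout, $n\ge3$.

## 2 Problem Formulation

A *request* $z$ is a finite set of options. Each option has a value $v\in[0,1]$ and a consumption vector $a\in[0,1]^m$. Rejection, with $v=0$ and $a=0$, is always an option. Agent $i\in[n]$ draws its request from an unknown distribution $P_i$, independently of the others. We take the $P_i$ to be discrete to avoid measurability questions. Resource $j$ has a known budget $nb_j$, where $\rho\le b_j\le1$.

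An *anonymous rule* $h$ maps each request $z$ to a distribution $h(z)$ over its options. When a request arrives, an option is drawn independently from $h(z)$. It is granted if it fits in the remaining budgets, and otherwise the request is rejected. *Anonymous item pricing* is the special case where each agent best-responds to a price vector drawn from one fixed distribution, which may also close the market to that agent.

A *learner* receives $c$ independent samples from each $P_i$, labeled by agent, and outputs an anonymous rule. It may be randomized. Its regret is
$$\mathbb E[\mathrm{OPT}]-\mathbb E[\text{value collected}],$$
where OPT is the best feasible value in hindsight. Let $\mathfrak R(n,m,c)$ be the minimax regret for $\rho=1/2$, with the worst case taken over budgets, distributions and arrival orders.

## 3 Regret and Stability

A *labeled rule* $f=(f_1,\dots,f_n)$ applies the rule $f_i$ to agent $i$. Let $V$ be the largest expected value of a labeled rule that meets the budgets in expectation, and let $f^*$ attain it. Then $\mathbb E[\mathrm{OPT}]\le V$, because the conditional law of the hindsight decision given agent $i$'s request defines such a rule.

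Put $a_0=b_0=0$, and give each option the loss vector
$$\ell_j=\tfrac12(a_j-b_j)-\tfrac\rho4v\in[-1,1],\qquad j=0,\dots,m.$$
For a distribution $x$ over the options of $z$, write $\ell(z,x)$ for its mean loss vector. Define
$$L_i(h)=\mathbb E_{z\sim P_i}\,\ell(z,h(z)),\qquad \mathcal R(f)=\max_j\frac1n\sum_iL_i(f_i)_j,\qquad \mathcal R^*=\mathcal R(f^*)=-\frac{\rho V}{4n}.$$

**Definition 1.** A labeled rule $f$ is *$\delta$-close* to an anonymous rule $h$ if $\|f_i(z)-h(z)\|_1\le\delta$ for all $i$ and $z$.

In our algorithm, $f_i$ is the rule obtained when the latest sample of agent $i$ is left out. Thus $\delta$ measures stability. Let $\Lambda=\log((m+1)n^2)$. The next theorem is proved in Appendix A.

**Theorem 1.** *Let $\kappa\ge\sqrt{\Lambda/n}$. Suppose $f$ is $\delta$-close to $h$ and $\mathcal R(f)+\delta\le\mathcal R^*+\kappa$. Consider the rule that rejects with probability $\min\{1,5\kappa/\rho\}$ and otherwise follows $h$. In any arrival order, it collects expected value at least $V-9n\kappa/\rho-1$.*

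It therefore suffices to learn a labeled rule that has low risk and is close to an anonymous one.

## 4 Summary of the Learning Algorithm

Assume $\Lambda\le n$, and set
$$\vartheta=(n/\Lambda)^{\frac1{2\cdot3^c}},\quad \epsilon=\vartheta\sqrt{\Lambda/n}=\vartheta^{1-3^c},\quad \delta_r=2^{-r}\vartheta^{1-3^r},\quad T_r=\lceil n\delta_r/\delta_{r-1}\rceil\le n .$$
Stage $r=1,\dots,c$ uses the $r$-th samples $z_1,\dots,z_n$. It produces an anonymous rule $h^r$ and a labeled rule $f^r$ in three steps.

- **Allowed decisions.** If $r=1$, let $\mathcal C(z)$ contain all distributions over the options of $z$, and let $w_i=0$. If $r\ge2$, let
$$\mathcal C(z)=\{x:\|x-h^{r-1}(z)\|_1\le\delta_{r-1}\},\qquad w_i=\ell(z_i,f_i^{r-1}(z_i)).$$
For a probability vector $\lambda$ on $\{0,\dots,m\}$, let $h_\lambda(z)$ minimize $\langle\lambda,\ell(z,x)\rangle$ over distributions $x\in\mathcal C(z)$, with fixed tie-breaking.

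- **Exponential weights.** For each sequence $\pi$ of $T_r$ distinct agents, define recursively
$$\lambda_{t,j}\propto\exp\Big(\frac{\sqrt{2\Lambda/T_r}}{2\delta_{r-1}}\sum_{s<t}\gamma_{s,j}\Big),\qquad \gamma_t=\ell\big(z_{\pi_t},h_{\lambda_t}(z_{\pi_t})\big)-w_{\pi_t}.$$

- **Averaging.** With $\pi$ and $t\in[T_r]$ uniform and independent, set
$$h^r=\mathbb E_{\pi,t}[h_{\lambda_t}],\qquad f_i^r=\mathbb E_{\pi,t}[h_{\lambda_t}\mid\pi_t=i].$$

The output is $h^c$, modified as in Theorem 1 with $\kappa=33\epsilon$.

## 5 Main Results

The proofs for this section are in Appendices B and C.

### 5.1 Upper bound

**Theorem 2.** *There is an absolute constant $C$ such that, for all $n,m,c,\rho$, some learner has regret at most*
$$\frac C\rho\sqrt{n\Lambda}\,\Big(\frac n\Lambda\Big)^{\frac1{2\cdot3^c}}$$
*in every arrival order. For $c=1$ it outputs an anonymous item pricing.*

The base 3 arises as follows. Suppose the current labeled rule is $\delta$-close to an anonymous one. Imitating it is a learning problem with losses of size $O(\delta)$, so accuracy $\epsilon$ needs only about $\delta^2\Lambda/\epsilon^2$ of the $n$ fresh samples. A given agent is therefore used with probability about $\delta^2\Lambda/(n\epsilon^2)$. Even when it is used, it moves the rule by only $O(\delta)$. One sample per agent thus replaces $\delta$ by about $\delta^3\Lambda/(n\epsilon^2)$.

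### 5.2 Lower bound

**Theorem 3.** *There is an absolute constant $C$ such that the following holds with $C_c=\exp(Cc^4)$. Let $\theta=(n/\log m)^{1/(2\cdot3^c)}$. If $m\ge n^6$ and $\theta\ge C_c\log n$, then*
$$\mathfrak R(n,m,c)\ge\frac{\theta\sqrt{n\log m}}{C_c\log n}.$$
*For $c=1$ the factor $\log n$ in the denominator can be removed. The hard instances have values and consumptions in $\{0,1\}$.*

In the hard instances, the rule must use flexible requests to offset the load of inflexible ones. It must therefore respond to first moments of the agents' distributions. Correlations within an agent turn any response to moments of order $r$ into a bias governed by moments of order $r+1$. To cancel that bias, the rule must respond to those moments as well. This continues up to order $c+1$, which the samples do not reveal.

Theorems 2 and 3 give the following consequences.

**Corollary 1.** *Fix $c$, and let $n\to\infty$ with $n^6\le m\le e^{\sqrt n}$. Then $\mathfrak R(n,m,1)=\Theta(n^{2/3}\log^{1/3}m)$. If $m$ is polynomial in $n$, then*
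$$\mathfrak R(n,m,c)=\tilde\Theta\big(n^{\frac12+\frac1{2\cdot3^c}}\big).$$

The first exponents are $2/3$, $5/9$ and $14/27$. The hard instances have budgets $B=\lceil n/2\rceil$ and $\mathrm{OPT}\le n$. In this range of $m$, an anonymous $(1-\epsilon)$-approximation from one sample therefore needs $B=\Omega(\epsilon^{-3}\log m)$. Without anonymity, $O(\epsilon^{-2}\log(m/\epsilon))$ suffices [10].

**Corollary 2.** *Fix integers $a\ge6$ and $b\ge1$. The least $c$ with $\mathfrak R(n,n^a,c)\le\sqrt n\log^bn$ is $\log_3\log n+O(\log\log\log n)$.*

These results have some limits. The upper bound assumes bounded values and depends on $1/\rho$. For $c\ge2$ its rule need not be an item pricing, and we make no claim about running time. The lower bound does not cover algorithms that ignore identities but keep adapting to the observed loads.

## 6 Conclusion

With many resources and heterogeneous agents, anonymous rules have polynomially larger regret than unrestricted ones for any fixed number of samples. Each additional sample divides the excess in the exponent by three, and about $\log_3\log n$ samples remove it. It remains open whether anonymous item prices attain the same rates for $c\ge2$.

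## A Proof of Theorem 1

We may assume $\tau=5\kappa/\rho<1$, since $V\le n$. Closeness gives $\mathcal R(h,\dots,h)\le\mathcal R^*+\kappa$. Let $\bar v$ and $\bar a$ be the mean value and consumption of $h$ per agent, and let $o=\max_j(\bar a_j-b_j)_+$. Then
$$\frac o2-\frac\rho4\bar v\le-\frac{\rho V}{4n}+\kappa .$$
Following $h$ with probability $1/(1+o/\rho)$ meets the budgets in expectation. Hence $\bar v\le(1+o/\rho)V/n\le V/n+o/\rho$. Together these give $o\le4\kappa$ and $\bar v\ge V/n-4\kappa/\rho$.

After the extra rejections, the mean consumption of resource $j$ is at most $(1-\tau)(b_j+4\kappa)\le b_j-\kappa$. By Hoeffding's inequality, all drawn options fit simultaneously, except with probability $me^{-2n\kappa^2}\le1/n$. The expected value collected is therefore at least $(1-\tau)n\bar v-1\ge V-9n\kappa/\rho-1$. ∎

## B Proof of the Upper Bound

**Lemma 1.** *For every $r$, the rule $f^r$ is $\delta_r$-close to $h^r$.*

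*Proof.* The vector $\lambda_t$ depends on $\pi$ only through $\pi_1,\dots,\pi_{t-1}$. The law of this prefix given $\pi_t=i$ equals its law given that it avoids $i$. It fails to avoid $i$ with probability $(t-1)/n$. Since $\delta_0=1$, each $\mathcal C(z)$ has $\ell_1$-diameter at most $2\delta_{r-1}$ in every stage. Hence
$$\|f_i^r(z)-h^r(z)\|_1\le\frac1{T_r}\sum_{t=1}^{T_r}\frac{t-1}n\cdot2\delta_{r-1}=\frac{T_r-1}{n}\,\delta_{r-1}\le\delta_r. \qquad∎$$

**Lemma 2.** *Let $e_r=2\delta_{r-1}\sqrt{2\Lambda/T_r}$. With probability at least $1-(c+1)/n^2$, we have $\mathcal R(f^1)\le\mathcal R^*+4e_1$, and $\mathcal R(f^r)\le\mathcal R(f^{r-1})+2e_r$ for all $r\ge2$.*

*Proof.* Fix a stage, condition on the earlier ones, and write $T=T_r$ and $\delta=\delta_{r-1}$. For $r\ge2$, Lemma 1 gives $f_i^{r-1}(z)\in\mathcal C(z)$. So $\|\gamma_t\|_\infty\le2\delta$ in every stage. The standard regret bound for exponential weights gives, for all $\pi$ and $j$,
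$$\frac1T\sum_t\gamma_{t,j}\le\frac1T\sum_t\langle\lambda_t,\gamma_t\rangle+e_r. \tag{1}$$

Let $\bar\gamma_t$ be the expectation of $\gamma_t$ over $z_{\pi_t}$ alone. For fixed $\pi$, the sum $M_j=\sum_t(\bar\gamma_{t,j}-\gamma_{t,j})$ is a martingale in the samples. Hoeffding's lemma gives $\mathbb Ee^{sM_j}\le e^{2s^2\delta^2T}$. By Jensen's inequality, the same bound holds for $\mathbb E_\pi M_j$. Thus, except with probability $(m+1)e^{-\Lambda}=n^{-2}$,
$$\mathbb E_\pi\frac1T\sum_t\bar\gamma_{t,j}\le\mathbb E_\pi\frac1T\sum_t\langle\lambda_t,\gamma_t\rangle+2e_r\qquad\text{for all }j. \tag{2}$$

Suppose $r\ge2$. The left side of (2) equals $\frac1n\sum_i\big(L_i(f_i^r)-L_i(f_i^{r-1})\big)_j$. Also $\langle\lambda_t,\gamma_t\rangle\le0$, because $f^{r-1}_i(z)\in\mathcal C(z)$. This proves the claim for $r\ge2$.

Suppose $r=1$. The left side of (2) equals $\frac1n\sum_iL_i(f_i^1)_j$. Put $\ell_i^*=\ell(z_i,f_i^*(z_i))$. Except with probability $n^{-2}$, every coordinate of $\frac1n\sum_i\ell_i^*$ is at most $\mathcal R^*+\sqrt{2\Lambda/n}$.

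We have $\langle\lambda_t,\gamma_t\rangle\le\langle\lambda_t,\ell^*_{\pi_t}\rangle$. Given the prefix, $\pi_t$ is uniform over the remaining agents, who form a uniformly random set of size $n-t+1$. Hoeffding's moment bound for sampling without replacement yields
$$\mathbb E_\pi\langle\lambda_t,\gamma_t\rangle\le\mathcal R^*+\sqrt{2\Lambda/n}+\sqrt{2\Lambda/(n-t+1)} .$$
The average over $t\le T$ is at most $\mathcal R^*+3\sqrt{2\Lambda/n}\le\mathcal R^*+2e_1$. A union bound over the $c+1$ exceptional events finishes the proof. ∎

**Proof of Theorem 2.** The bound is trivial if $\Lambda>n$. We may also assume $c\le n$, since $\vartheta\le2$ already at $c=n$.

From $T_r\ge\frac n2\vartheta^{-2\cdot3^{r-1}}$ we get $e_r\le2^{3-r}\epsilon$. Also $\delta_c\le\epsilon$. On the event of Lemma 2,
$$\mathcal R(f^c)+\delta_c\le\mathcal R^*+4\sum_re_r+\epsilon\le\mathcal R^*+33\epsilon .$$
Lemma 1 and Theorem 1 give regret $O(n\epsilon/\rho)$, and the exceptional event adds at most 2. In stage 1, $h_\lambda$ is a best response to the item prices $2\lambda_j/\rho$, which proves the last claim. ∎

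## C Proof of the Lower Bound

Fix a learner with worst-case regret $R$. We take the constant in Theorem 3 large enough that $n$ and $\theta$ dominate all quantities of size $e^{O(c^4)}$ below.

### C.1 The hard instances

**Parameters and blocks.** Let $J=\lfloor\frac12\log_2m\rfloor$, and let $k$ be the largest integer with $40(c+1)^2Jk^{3^c}\le n$. Put
$$K=9(c+1)k,\qquad d_r=k^{3^r-1},\qquad\text{so that}\quad d_0=1,\quad\sqrt{d_{r+1}}=kd_r^{3/2}.$$
Maximality gives $k+1>\theta^2/6$, so $k\ge\max\{3^c,\log^2n\}$. Then $k^{3^c}\ge(k+1)^{3^c}/e$, and therefore
$$Jk\sqrt{d_c}=\sqrt{J\cdot Jk^{3^c}\cdot k}=\Omega\big(\theta\sqrt{n\log m}/c\big). \tag{3}$$

Let $Z$ be a set of $Jd_c$ *items*. Fix nested partitions of $Z$ into *level-$r$ blocks* of size $d_r$, for $r=0,\dots,c$.

**Lemma 3.** *Let $q=1$ if $c=1$, and $q=\lceil17c^2\log n\rceil$ otherwise. There are $u_1,\dots,u_q\in\{\pm1\}^Z$ such that every $A\in\mathbb R^Z$ with at most $c$ nonzero entries satisfies $\operatorname{avg}_j|\langle u_j,A\rangle|\ge\frac12\|A\|_\infty$.*

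*Proof.* The case $c=1$ is immediate. Otherwise choose the signs at random. By Hoeffding's inequality and a union bound, with positive probability $|\operatorname{avg}_ju_j(z)u_j(z')|\le1/(2c)$ for all $z\ne z'$. If $|A_z|$ is maximal, then $|\operatorname{avg}_ju_j(z)\langle u_j,A\rangle|\ge|A_z|/2$. ∎

**Resources.** Let $\Sigma\subseteq\{\pm1\}^{d_c}$ be a 4-wise independent family of size at most $8d_c^2$ [3]. Let $\mathrm{top}(z)\in[J]$ index the level-$c$ block of $z$. Within that block, let $\mathrm{pos}_s(z)$ index the level-$s$ block of $z$. For each $s\in\{0,\dots,c\}$, $j\in[q]$, $\sigma\in\Sigma$ and $\chi\in\{\pm1\}^J$, create a resource with sign vector
$$\alpha(z)=\chi_{\mathrm{top}(z)}\,\sigma_{\mathrm{pos}_s(z)}\,u_j(z).$$
This gives at most $8(c+1)qd_c^22^J\le m$ resources, and we add duplicates to reach $m$. All budgets equal $B=\lceil n/2\rceil$.

**Requests.** Each item $z$ gives two requests, and serving either has value 1.

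- The *flexible* request $z$ has options $x=\pm1$, which consume $(1+x\alpha(z))/2$ of resource $\alpha$.
- The *forced* request $z^\circ$ has one option besides rejection, which consumes $(1-\alpha(z))/2$.

The last $B$ agents each request one unit of every resource, for value 1. Each of the first $n_0=n-B$ agents is described by a sub-probability vector $p=(p_z,p_z^\circ)_{z\in Z}$. With the remaining probability it makes a request that can only be rejected. It *touches* $z$ if $p_z+p_z^\circ>0$.

A *collection* $X$ is a finite multiset of such vectors, and $+$ denotes union. Put
$$N_z(X)=\sum_{p\in X}p_z,\qquad F_z(X)=\sum_{p\in X}p_z^\circ .$$
If $|X|\le n_0$, pad $X$ with zero vectors and assign it to the first $n_0$ agents in uniformly random order. Let $G_z(X)\in[-1,1]$ be the expected sign that the learned rule gives to the flexible request $z$, counting rejection as 0. Define the *imbalance*
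$$y_z(X)=N_z(X)G_z(X)-F_z(X).$$
If $|X|>n_0$, set $G(X)=y(X)=0$.

Let $\Omega$ be the finite set of sub-probability vectors with coordinates in the grid $\{s/(c+1)^2:s=0,\dots,c+1\}$. A collection from $\Omega$ is *$a$-light on* $g\subseteq Z$ if

- its agents touch only items of $g$,
- at most $aK$ of them touch any one item, and
- it has at most $aK|g|$ agents.

Let $X_0$ contain, for each item $z$, exactly $(c+1)K$ agents with $p_z=1$. A collection is *valid* if it is $X_0$ plus a collection that is $(c+1)$-light on $Z$. Every valid $X$ satisfies
$$|X|<n_0,\qquad F_z(X)\le(c+1)K\le N_z(X)\le2(c+1)K .$$

For a level-$r$ block $g$, define
$$y_{g,j}=\sum_{z\in g}u_j(z)y_z,\qquad \mathrm{Err}_g=\sum_{s=0}^r\frac1{k\sqrt{d_s}}\ \operatorname*{avg}_{g'\subseteq g\text{ of level }s}\ \sum_{j=1}^q|y_{g',j}| .$$

**Lemma 4.** *For every valid $X$, the average of $\mathrm{Err}_g(X)$ over the level-$c$ blocks is at most*
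$$\nu_c:=\frac{\sqrt3\,(c+1)\,q\,\big(2R+\sqrt{n\log m}\big)}{Jk\sqrt{d_c}} .$$

*Proof.* Let $M$ be the number of flexible and forced requests that arrive. Their options always fit, since $n_0\le B$. Let $S_\alpha$ be the sum of $x\alpha(z)$ over the served flexible requests and of $-\alpha(z)$ over all forced requests.

If $M'$ of these requests are served, resource $\alpha$ has load at least $\frac12\big(M'+S_\alpha-(M-M')\big)$. The last $B$ agents contribute at most $B$ minus the maximum load. So the total value is at most
$$B+\tfrac12M-\tfrac12\max_\alpha S_\alpha .$$
Equality holds if all $M$ requests are served and the remaining capacity is then used.

Serve everything, giving each flexible request $z$ an independent sign of mean $F_z/N_z$. Then each $S_\alpha$ has mean zero and is a sum of $n_0$ independent terms in $[-1,1]$. Hence $\mathbb E\max_\alpha S_\alpha\le\sqrt{n\log m}$ for this allocation. Under the learner, $\mathbb ES_\alpha=\langle\alpha,y(X)\rangle$. Comparing the two,
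$$\max_\alpha\langle\alpha,y(X)\rangle\le2R+\sqrt{n\log m}. \tag{4}$$

Fix $s$ and $j$. The second and fourth moments, with Hölder's inequality, give $\mathbb E_\sigma|\langle\sigma,w\rangle|\ge\|w\|_2/\sqrt3$ for every $w$. Maximize over $\chi$, average over $\sigma$, and apply Cauchy–Schwarz within each level-$c$ block. This gives
$$\sum_{g'\text{ of level }s}|y_{g',j}|\le\sqrt{3d_c/d_s}\,\max_\alpha\langle\alpha,y\rangle .$$
There are $Jd_c/d_s$ blocks of level $s$. Summing over $s$ and $j$ and using (4) proves the lemma. ∎

### C.2 Perturbing an instance

The learner sees $c$ draws from each agent. So $p\mapsto G_z(X+p)$ is a polynomial of degree at most $c$, and $p\mapsto y_z(X+p)$ has degree at most $c+1$. For a nonconstant monomial $\beta$, let $\Delta^\beta G_z(X)$ and $\Delta^\beta y_z(X)$ be its coefficients in these polynomials. Then
$$\Delta^\beta y_z=D_z^\beta+N_z\,\Delta^\beta G_z. \tag{5}$$
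Here $D_z^\beta(X)$ is the coefficient of $\beta$ in $p_zG_z(X+p)-p_z^\circ$ if $|X|<n_0$, and is 0 otherwise.

**Coefficient extraction.** Let $\Gamma=\big[(c+2)(2(c+1)^2)^{c+1}\big]^{c+1}$. For each nonconstant $\beta$ of degree at most $c+1$, there is a signed measure $e_\beta$ on $\Omega$ with three properties:

- Integrating a polynomial of degree at most $c+1$ against $e_\beta$ returns its coefficient of $\beta$.
- It is supported on vectors that vanish outside the variables of $\beta$.
- Its total mass is zero, and its total variation is at most $\Gamma$.

To construct it, apply Lagrange interpolation on the grid in each variable of $\beta$. Each of the $c+2$ univariate basis polynomials has coefficients of size at most $(2(c+1)^2)^{c+1}$. In particular, $|\Delta^\beta G_z|\le\Gamma$.

**Poisson identities.** Let $W\sim\mathrm{Poi}(\mu)$ contain an independent Poisson$(\mu(p))$ number of copies of each $p\in\Omega$. Suppose $\psi$ has total mass zero and $|\psi|\le\mu/2$. Let $W_t\sim\mathrm{Poi}(\mu_t)$, where $\mu_t=\mu+t\psi$ and $t\in[0,1]$. For bounded functions $Q$,
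$$\frac d{dt}\mathbb E\,Q(W_t)=\int\mathbb E\,Q(W_t+p)\,\psi(dp), \tag{6}$$
$$\int\mathbb E\,Q(p,W_t+p)\,\psi(dp)=\mathbb E\sum_{p\in W_t}\frac{\psi(p)}{\mu_t(p)}\,Q(p,W_t). \tag{7}$$
These follow by differentiating and by shifting the Poisson mass function. Identity (7) is Mecke's formula. Note that $|\psi|\le\mu_t$.

### C.3 Descending through the levels

A *chain* is a random sequence $(z_0,z_1,\dots)$ of items. Its start $z_0$ is uniform in the block under discussion. Given $z_0$, each $z_s$ is independent and uniform in the level-$(s-1)$ block containing $z_0$. Put
$$\beta_r=p^\circ_{z_0}\,p_{z_1}\cdots p_{z_r}.$$
For a level-$r$ block $g$ and a real function $\varphi$ of $(z_0,\dots,z_{r+1})$, define the *influence*
$$\mathrm{Inf}_g(X,\varphi)=\sqrt{d_{r+1}}\ \mathbb E_{\rm chain}\big[\varphi(z_0,\dots,z_{r+1})\,\Delta^{\beta_r}G_{z_{r+1}}(X)\big].$$
It vanishes for $r=c$, because $\beta_c$ has degree $c+1$.

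Lemma 4 controls an average over blocks. We need a single block that stays controlled however we modify it, and we will find one at an equilibrium of a game between the blocks.

A *probe of $g$ on $X$* is the following random vector. For each $z\in g$, keep each agent with $p_z>0$ with probability $1/2$, and report twice the sum of $p_z$ over the kept agents. All coins are independent, across items as well as agents. The entry at $z$ has conditional mean $N_z(X)$.

**Definition 2.** Let $g$ be a level-$r$ block.

- A *background* for $g$ is a random collection $X$ such that $X+Y$ is valid for every $Y$ that is $(r+1)$-light on $g$.
- A *strategy* observes $r+1$ independent probes $\xi^1,\dots,\xi^{r+1}$ of $g$ on $X$. Using private randomness, it selects an $(r+1)$-light $Y$ on $g$ and a function $\varphi$ with $|\varphi|\le1$.
- The *value* of $(g,X)$ is the largest expected payoff $\mathbb E[\mathrm{Err}_g(X+Y)+\mathrm{Inf}_g(X+Y,\varphi)]$ of any strategy.

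The payoff is affine in $\varphi$, so it suffices to randomize over $\pm1$-valued functions. All the games below are therefore finite and have Nash equilibria.

**Lemma 5.** *Some level-$c$ block has a background of value at most $\nu_c$.*

*Proof.* Let the level-$c$ blocks simultaneously choose $(c+1)$-light collections $Y_g$, and pay block $g$ the amount $\mathrm{Err}_g(X_0+\sum_{g'}Y_{g'})$. By Lemma 4, at a Nash equilibrium some block $g$ has expected payoff at most $\nu_c$. Take $X=X_0+\sum_{g'\ne g}Y_{g'}$. Probes of $g$ reveal nothing about $X$, the influence is zero, and no deviation improves the payoff. ∎

Put
$$\eta=2^{-c^2-1}/\Gamma,\qquad H=5(c+1)K,\qquad C_*=2/\eta+2H/k=e^{O(c^3)}.$$

**Lemma 6.** *Suppose a level-$r$ block $g$ has a background $X$ of value at most $\nu$, and let $\nu^+=\nu+1/n$.*

*(a) If $r\ge1$, some level-$(r-1)$ block has a background of value at most $3C_*\nu^+$.*

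*(b) If $r=0$, then $C_*\nu^+\ge1/2$.*

*Proof.* Write $\beta=\beta_r$. Independently of $X$, draw
$$W\sim\mathrm{Poi}(\mu),\qquad \mu=\frac{kd_r}\Gamma\,\mathbb E_{\rm chain}|e_\beta| .$$

*Step 1: rare events.* The measure $\mu$ has total mass at most $kd_r$. The agents touching any given item have mass at most $(r+1)k$, since each of $z_0,\dots,z_r$ is marginally uniform in $g$. Recall that $\Pr[\mathrm{Poisson}(\lambda)\ge x]\le2^{-x}$ for $x\ge2e\lambda$. So a collection dominated by $\mathrm{Poi}(\frac32\mu)$ is 1-light on $g$, except with probability $(d_r+1)2^{-K}\le n^{-10}$.

We will use pairs $(Y,\varphi)$, computed from the probes and private randomness, that satisfy the constraints of Definition 2 outside such an event. For every pair used, $\mathrm{Err}_g$ and $|\mathrm{Inf}_g|$ are always at most $n^4$. This is because $G$ and $y$ vanish on collections with more than $n_0$ agents, and $|\varphi|\le n$ on the others. Replace $(Y,\varphi)$ by $(\emptyset,0)$ on the rare event, and note that $\varphi$ may also be replaced by $0$ or $-\varphi$. We obtain
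$$\mathbb E\,\mathrm{Err}_g(X+Y)\le\nu^+,\qquad|\mathbb E\,\mathrm{Inf}_g(X+Y,\varphi)|\le\nu^+. \tag{8}$$

*Step 2: a game between sub-blocks.* Suppose $r\ge1$. Let $\bar W=W$ if $W$ is 1-light on $g$, and $\bar W=\emptyset$ otherwise. Each level-$(r-1)$ block $g'\subseteq g$ privately observes $r$ probes of $g'$ on $X+\bar W$. It chooses an $r$-light $Y_{g'}$ on $g'$ and a function $\varphi_{g'}$ with $|\varphi_{g'}|\le1$. It is paid $\mathrm{Err}_{g'}+\mathrm{Inf}_{g'}(\cdot,\varphi_{g'})$, evaluated at $X+\bar W+\sum_{g''}Y_{g''}$. Fix a Nash equilibrium.

For each $g'$, the collection $X+\bar W+\sum_{g''\ne g'}Y_{g''}$ is a background. The other players' agents do not touch $g'$, and their choices do not depend on the coins of its probes. So the observations of $g'$ are probes of this background, and the value of the background equals the equilibrium payoff of $g'$. It suffices to bound the average equilibrium payoff by $3C_*\nu^+$.

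The block $g$ can simulate this game from $\xi^1,\dots,\xi^r$, by drawing $W$ and probing it privately. The collection $\bar W+\sum Y_{g'}$ is $(r+1)$-light, and $\operatorname{avg}_{g'}\mathrm{Err}_{g'}\le\mathrm{Err}_g$. Hence the error terms contribute at most $\nu$ to the average payoff.

For the influence terms, replace $\bar W$ by $W$, extending the strategies arbitrarily to new observations. This changes their expectation by at most $1/n$.

Split $W=W^{\rm seen}+W^{\rm hid}$, where $W^{\rm seen}$ consists of the agents kept at least once by a probe. Let $\mathcal H$ be generated by $\xi^1,\dots,\xi^r$, by $W^{\rm seen}$ with its coins, and by the players' choices. An agent of $W$ faces at most $r^2$ coins. By Poisson thinning,
$$W^{\rm hid}\sim\mathrm{Poi}(\mu')\quad\text{with}\quad2^{-c^2}\mu\le\mu'\le\mu,$$
independently of $(X,\mathcal H,\xi^{r+1})$. Put
$$Y^*=W^{\rm seen}+\sum_{g'}Y_{g'},\qquad A_z^\beta=\mathbb E\big[D_z^\beta(X+Y^*+W^{\rm hid})\mid\mathcal H\big].$$
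The vector $A^\beta$ is supported on $\{z_1,\dots,z_r\}$, and $D^\beta_{z_r}=\Delta^{\beta_{r-1}}G_{z_r}$. Each $\varphi_{g'}$ is $\mathcal H$-measurable. By Lemma 3, the average influence term is therefore at most
$$\frac1n+\sqrt{d_r}\,\mathbb E|A^\beta_{z_r}|\le\frac1n+2\sqrt{d_r}\,\operatorname{avg}_j\mathbb E|\langle u_j,A^\beta\rangle|. \tag{9}$$
Here and below, expectations include the chain.

*Step 3: turning influence into imbalance.* Fix $j$, and define
$$s_\beta=\operatorname{sign}\langle u_j,A^\beta\rangle,\qquad\psi=\eta kd_r\,\mathbb E_{\rm chain}[s_\beta e_\beta].$$
The measure $\psi$ is $\mathcal H$-measurable, has total mass zero, and satisfies $|\psi|\le\mu'/2$. Given $\mathcal H$, draw a fresh $W_t\sim\mathrm{Poi}(\mu_t)$ with $\mu_t=\mu'+t\psi$. Set
$$Y_t=Y^*+W_t,\qquad U(t)=\mathbb E\,y_{g,j}(X+Y_t).$$
The block $g$ can generate $Y_t$ from its first $r$ probes, and $W^{\rm seen}+W_t$ is dominated by $\mathrm{Poi}(\frac32\mu)$. So (8) gives
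$$|U(t)|\le k\sqrt{d_r}\,\nu^+. \tag{10}$$
By (5) and (6), $U'(t)=D(t)+I(t)$, where
$$D(t)=\eta kd_r\,\mathbb E\Big[s_\beta\sum_{z\in g}u_j(z)D_z^\beta(X+Y_t)\Big],$$
$$I(t)=\eta kd_r\,\mathbb E\Big[s_\beta\sum_{z\in g}u_j(z)N_z(X+Y_t)\,\Delta^\beta G_z(X+Y_t)\Big].$$
The choice of signs gives
$$D(0)=\eta kd_r\,\mathbb E|\langle u_j,A^\beta\rangle|. \tag{11}$$

To bound $I(t)$, note that the probe $\xi^{r+1}$ has not been used. Given everything else, $\xi_z^{r+1}$ has mean $N_z(X)$. Define
$$\varphi(z_0,\dots,z_r,z)=s_\beta\,u_j(z)\,\frac{\xi_z^{r+1}+N_z(Y_t)}H .$$
Outside the rare event, $\xi^{r+1}_z\le4(c+1)K$ and $N_z(Y_t)\le(c+1)K$, so $|\varphi|\le1$. The item $z_{r+1}$ is uniform in $g$ and independent of $z_0,\dots,z_r$, and $\sqrt{d_{r+1}}=kd_r^{3/2}$. Hence (8) yields
$$|I(t)|=\eta H\sqrt{d_r}\,\big|\mathbb E\,\mathrm{Inf}_g(X+Y_t,\varphi)\big|\le\eta H\sqrt{d_r}\,\nu^+. \tag{12}$$

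Next we bound $D'(t)$. Since $\beta$ has degree at least two,
$$D(t)=\mathbb E\int\sum_{z\in g}u_j(z)\,p_z\,G_z(X+Y_t+p)\,\psi(dp).$$
Differentiate using (6), and then apply (7) to the variable $p$. The result is the expression for $I(t)$ with $N_z(X+Y_t)$ replaced by
$$N_z'=\sum_{p\in W_t}p_z\,\frac{\psi(p)}{\mu_t(p)} .$$
The block $g$ knows $N'_z$, and $|N_z'|\le N_z(W_t)$. Taking $\varphi=s_\beta u_j(z)N_z'/H$ in (8) gives
$$|D'(t)|\le\eta H\sqrt{d_r}\,\nu^+. \tag{13}$$

Integrate $U'=D+I$ over $[0,1]$. By (10), (12) and (13),
$$D(0)\le(2k+2\eta H)\sqrt{d_r}\,\nu^+ .$$
With (11), this says that $\sqrt{d_r}\,\mathbb E|\langle u_j,A^\beta\rangle|\le C_*\nu^+$ for every $j$. By (9), the average equilibrium payoff is at most $\nu+1/n+2C_*\nu^+\le3C_*\nu^+$. This proves (a).

*Step 4: level zero.* Suppose $r=0$, so that $g=\{z\}$ and $\beta=p_z^\circ$. Repeat Step 3 with $Y^*=\emptyset$, $\mu'=\mu$, $j=1$ and $s_\beta=-u_1(z)$. The bounds (10) and (12) hold as before. Now $D_z^\beta=-1$ on collections with fewer than $n_0$ agents, so $D(t)\ge\eta k/2$ for all $t$. Integrating $U'=D+I$ gives $\eta k/2\le(2k+\eta H)\nu^+$, which implies (b). ∎

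### C.4 Proofs of Theorem 3 and the corollaries

**Proof of Theorem 3.** Start from Lemma 5 and apply Lemma 6(a) $c$ times. Each application multiplies $\nu+1/n$ by at most $4C_*$. Lemma 6(b) then gives
$$\nu_c+1/n\ge(4C_*)^{-c-1},$$
and hence $\nu_c\ge e^{-O(c^4)}$. By the definition of $\nu_c$ and (3),
$$2R+\sqrt{n\log m}\ge e^{-O(c^4)}\,\frac{\theta\sqrt{n\log m}}q .$$
Since $\theta\ge C_c\log n$, the right side is at least $2\sqrt{n\log m}$. So $R$ is at least a quarter of the right side. Finally, $q=1$ for $c=1$, and $q=O(c^2\log n)$ in general. ∎

**Proof of Corollary 1.** In this range $\Lambda=\Theta(\log m)$, and $\theta\ge C_c\log n$ for large $n$. Apply Theorems 2 and 3. ∎

**Proof of Corollary 2.** If $c\ge\log_3\log n$, then $\vartheta\le\sqrt e$, and Theorem 2 gives regret $O(\sqrt{n\log n})$.

Now suppose $c\le\log_3\log n-5\log_3\log\log n$. For large $n$ we have $\log\theta\ge\frac13(\log\log n)^5$, whereas $\log C_c=O((\log\log n)^4)$. Theorem 3 therefore applies, and its bound exceeds $\sqrt n\log^bn$. ∎
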